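# On Escaping Local Minima with Phantom Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phantom gradient of Geng et al. replaces the exact gradient of an implicit model by a damped $k$-step truncation. Its theory treats the resulting bias as an error. *Can the bias instead free training from local minima that trap the exact gradient?* We show that it can. We study plain SGD on the squared loss, with Gaussian label noise and exact forward solves. Our main examples are contractive tanh equilibrium networks of any width that end in a learnable gain. The target is analytic, and the data contain sufficiently many generic inputs of dimension at least three. We call a network *regular* if it meets an explicit full-measure condition.

1) For every finite $k\ge2$ and step sizes $\eta/\sqrt t$, the only regular network to which phantom SGD can converge is the target. Exact-gradient SGD with small $\eta$ is captured, with high probability, by any regular local minimum near which it starts.
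2) For large $k$ and a small constant step $\eta$, phantom SGD leaves a small ball around a regular spurious minimum in $O(\eta^{-2})$ expected steps. The exact gradient needs $e^{\Omega(1/\eta)}$.
3) For large $k$ and small steps $\eta t^{-2/3}$, phantom SGD converges to the target almost surely if it is restarted on leaving a compact regular set that has the target in its interior.

The cause is a conservation law that truncation breaks.

## 1 Introduction

An explicit network computes its output through a finite list of layers. An equilibrium model [2] defines its output through a fixed-point equation, so its exact gradient requires solving a linear system. Geng et al. [1] replace this solve by $k$ damped backward steps and call the result the *phantom gradient*. It is cheaper, and on their vision benchmarks it also gives better models. One of their motivations is that an inexact gradient, like gradient noise, might help training leave poor local minima.

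Their theorems do not address that possibility. They give conditions under which the phantom gradient is close to the exact one, and deduce approximate stationarity. Later guarantees for general nonlinear models also rest on closeness or alignment [3, 5, 6]. Such arguments cannot show an advantage over the exact gradient. A recent study of looped transformers still lists the cumulative effect of the bias on the final model as unknown [8].

This work determines that effect for modules that read their state linearly and end in a learnable gain. Such a module has a rescaling symmetry, and the exact gradient flow conserves the imbalance between each gain and the weights that read it. The phantom gradient changes this imbalance at a rate that depends linearly on the residual. Near a wrong model the imbalance accumulates, and the effective step size grows until the iterate is thrown out. At the target the mean rate is zero, even when the labels are noisy.

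In the setting of the abstract, we establish three facts:

1) For every finite $k\ge2$, the phantom gradient has *no spurious regular zeros*, and SGD has no spurious regular limits, although the loss can have regular spurious minima.
2) For large $k$, the times needed to leave such a minimum are exponentially separated.
3) For large $k$, a restart rule that never evaluates the loss yields global convergence. The same rule can fail with the exact gradient.

None of these results requires overparameterization.

## 2 Method

### 2.1 Inspection of the Phantom Gradient

Notations are collected in Appendix A, and all proofs are in Appendix B. We consider the model

$$h^*=\mathcal F(h^*,x)=\gamma\odot\phi(Wh^*,x;\omega),\qquad f(x)=\mathcal G(W_{\rm out}h^*;\omega),\tag{1}$$

where $h^*,\gamma\in\mathbb R^n$, the output is scalar, and $\phi,\mathcal G$ are smooth. Let $r_j$ be the $j$-th column of $\binom{W}{W_{\rm out}}$. The trainable parameter is $\theta=(\omega,\gamma,r)$.

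Dividing $h_j$ by $\gamma_j$ shows that $f$ depends only on the *reduced parameter*

$$z=(\omega,m_1,\dots,m_n)\in\mathbb R^p,\qquad m_j=\gamma_jr_j .$$

We write $f_z$ for this function and $\bar\theta(z)=(\omega,\mathbf 1,m)$ for the representative with unit gains. Convergence of the network will mean convergence of $z$, which allows $\theta$ to diverge.

Inputs follow a compactly supported law $\mathcal P$. Labels are $y=f^*(x)+\sigma\xi$, with $f^*$ continuous, $\sigma>0$, and $\xi$ an independent standard Gaussian. The loss is $\mathcal R(z)=\frac12\mathbb E(f_z(x)-y)^2$.

Fix a damping factor $\lambda\in(0,1]$. At the equilibrium, put $J=\partial_h\mathcal F$ and $B=\lambda J+(1-\lambda)I$, and let

$$P_k(J)=\lambda\sum_{i<k}B^i,\qquad P_\infty(J)=(I-J)^{-1}.$$

The phantom gradient is $g=(f(x)-y)\,\psi$, where

$$\langle\psi,\dot\theta\rangle=\partial_\theta f[\dot\theta]+\partial_hf\;P_k(J)\;\partial_\theta\mathcal F[\dot\theta].\tag{2}$$

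The derivatives in $\theta$ hold the state fixed. At an exact equilibrium, this is both the unrolling-based and the Neumann-series-based form of [1]. The case $k=\infty$ is the exact gradient.

Let $G\in\mathbb R^{p+n}$ be the value of $g$ at $\bar\theta(z)$, and let $\bar G_k(z)=\mathbb E\,G$. From now on, $\psi$ is also evaluated at $\bar\theta(z)$. At any other representative of $z$,

$$g_\omega=G_\omega,\qquad g_{\gamma_j}=G_{\gamma_j}/\gamma_j,\qquad g_{r_j}=\gamma_jG_{r_j}.\tag{3}$$

**Assumption 1.** The open set $\mathcal Z\subset\mathbb R^p$ has the following properties.

- (a) At $\bar\theta(z)$, the map $\mathcal F(\cdot,x)$ is a contraction, uniformly for $x\in\operatorname{supp}\mathcal P$ and $z$ in compact subsets of $\mathcal Z$.
- (b) For all $z\in\mathcal Z$ and all $j$, we have $m_j\ne0$, and neither $\psi_{\gamma_j}$ nor $\psi_{r_j}$ vanishes $\mathcal P$-almost surely.

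Training draws a fresh pair $(x_t,y_t)$ at each step and sets

$$\theta_{t+1}=\theta_t-\eta_tg_t\qquad\text{whenever }z_t\in\mathcal Z.\tag{4}$$

Outside $\mathcal Z$, any non-anticipating rule is allowed.

### 2.2 Motivation

Define the imbalance $Q_j=\frac12(\gamma_j^2-\|r_j\|^2)$. Its mean first-order change in one step of size $\eta$ is

$$-\eta\,\mathbb E\langle\nabla Q_j,g\rangle=\eta\,\mathbb E\big[(f(x)-f^*(x))\,(\partial_hf\,B^k)_j\,h_j^*\big].\tag{5}$$

This vanishes for the exact gradient, and it vanishes for every $k$ when $f=f^*$. Otherwise there is no reason for it to vanish.

The imbalance does not affect the function, but it affects the next update. With $s_j=\gamma_j^2$, Eq. (3) gives

$$m_j^+=\Big(1-\frac{\eta}{s_j}G_{\gamma_j}\Big)\big(m_j-\eta s_jG_{r_j}\big).\tag{6}$$

A large imbalance of either sign therefore produces an effective step size of order $\eta|Q_j|$.

This suggests the following heuristic. Take $\eta_t=\eta/\sqrt t$, as in the convergence theorem of [1]. If the network stayed where (5) is nonzero, then $|Q_j|$ would grow like $\sqrt t$ and cancel the decay of the step size. The network could then never settle.

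### 2.3 General Condition on the Limits of SGD

The first theorem makes the heuristic precise for every architecture of the form (1).

**Theorem 1.** *Suppose Assumption 1 holds. Take any $k\in\{1,2,\dots,\infty\}$, any initial point, and $\eta_t=\eta/\sqrt t$ with $\eta>0$. Almost surely, if $z_t\to z_\infty\in\mathcal Z$, then*

$$\bar G_k(z_\infty)=0.$$

*The same conclusion holds if $z_t$ eventually stays in a compact subset of $\mathcal Z$ and $\sum_{t\le T}\eta_t\|z_t-z_\infty\|=o(\sum_{t\le T}\eta_t)$.*

**Remark 1.** No bound on $\theta_t$ is assumed. The theorem thus also covers runs in which the weights drift to infinity while the function converges. Its conclusion consists of $p+n$ equations in $p$ unknowns. For the exact gradient, $n$ of them are redundant, since $G_{\gamma_j}=\langle G_{r_j},m_j\rangle$.

### 2.4 Instantiation for Tanh Networks

We now show that truncation makes all $p+n$ equations independent. Consider

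$$h^*=\gamma\odot\tanh(Wh^*+Ux+b),\qquad f(x)=a^\top h^*,\qquad x\in\mathbb R^d,\ d\ge3.\tag{7}$$

Here $p=n(n+d+2)$. We call $z$ **regular** if its unit-gain representative satisfies three conditions:

- $\|W\|_2<1$;
- $a_i\neq0$ and $W_{ii}\neq0$ for every $i$;
- every set of at most three rows of $U$ is linearly independent.

For (7), $\mathcal Z$ denotes the regular set. It is open and has full measure in $\{\|W\|_2<1\}$.

Fix a compactly supported law $\mathcal P_0$ and a weight $\beta\in(0,1]$, and let

$$\mathcal P=(1-\beta)\mathcal P_0+\frac\beta N\sum_{i=1}^N\delta_{x_i},\qquad N\ge3p.\tag{8}$$

The choice $\beta=1$ gives a finite set of inputs. A small $\beta$ gives a small perturbation of $\mathcal P_0$.

**Theorem 2.** *Consider (7) and (8). Fix any width $n$, any $\lambda\in(0,1]$, and any real-analytic $f^*:\mathbb R^d\to\mathbb R$. For Lebesgue-almost every $(x_1,\dots,x_N)$:*

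*(i) Assumption 1 holds for all $2\le k\le\infty$.*

*(ii) For every $2\le k<\infty$ and every $z\in\mathcal Z$,*

$$\bar G_k(z)=0\iff f_z\equiv f^*\ \text{on }\mathbb R^d.$$

*(iii) Every critical point of $\mathcal R$ in $\mathcal Z$ has an invertible Hessian. A point $z\in\mathcal Z$ attains the noise floor $\mathcal R(z)=\sigma^2/2$ if and only if $f_z\equiv f^*$.*

We call such data *generic*. Theorems 1 and 2 give our main conclusion.

**Corollary 1.** *Consider (7) with generic data, $2\le k<\infty$, and $\eta_t=\eta/\sqrt t$. From any initial point, the probability that $z_t$ converges to a regular $z$ with $f_z\not\equiv f^*$ is zero.*

The corollary is a property of the backward pass, because the loss itself can have spurious minima.

**Proposition 1.** *Let $n\ge2$, $d\ge4$, $\beta=1$ and $N\ge3p$. There are a target $f^*=f_{z^*}$ with $z^*\in\mathcal Z$ and a positive-measure set of generic inputs for which $\mathcal R$ has a regular local minimum that is not global.*

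**Remark 2.** The proof of Theorem 2(ii) uses the linear independence of $P_k(s)$ and $(P_k(s)-P_k(0))/s$. This fails for $P(s)=P(0)/(1-\alpha s)$, a family that contains both the one-step gradient [3] ($\alpha=0$) and the exact gradient ($\alpha=1$). For both, the gain equations are redundant. The mechanism therefore needs the intermediate depths that [1] proposed.

### 2.5 Convergence Theory

Next we describe SGD near a local minimum, again for the general model (1). The behavior depends only on whether $\bar G_k$ has a zero there, however small the bias is.

**Theorem 3.** *Suppose Assumption 1 holds for all large $k$ and for $k=\infty$. Let $z^\circ\in\mathcal Z$ be a local minimum of $\mathcal R$ with positive definite Hessian. Let $K$ be a sufficiently small closed ball centered at $z^\circ$, and let $\tau=\inf\{t:z_t\notin K\}$. There is $k_0$ such that, for $k_0\le k\le\infty$, the field $\bar G_k$ has at most one zero in $K$, and the following hold.*

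*(i) Suppose it has a zero $\hat z$. For all $\alpha\in(0,1)$ and $w_0>0$, there are $\eta_0,\rho_0>0$ with the following property. If*

$$\eta\le\eta_0,\qquad 1+\|\theta_1\|^2\le w_0,\qquad\|z_1-\hat z\|\le\rho_0,$$

*then SGD with $\eta_t=\eta/\sqrt t$ stays in $K$ and satisfies $z_t\to\hat z$ with probability at least $1-\alpha$. For $k=\infty$, the same conditions with the constant step $\eta_t=\eta$ give $\mathbb E\tau\ge e^{c/\eta}$.*

*(ii) Suppose it has no zero. From any initial point, SGD with $\eta_t=\eta/\sqrt t$ satisfies $z_t\notin K$ infinitely often, almost surely. With a constant step $\eta\le1$, we have $\mathbb E\tau\le C\eta^{-2}$.*

*The positive constants $c,C$ do not depend on $\eta$.*

For the exact gradient, case (i) always applies, with $\hat z=z^\circ$. For (7) with generic data, every regular local minimum has a positive definite Hessian, and Theorem 2(ii) decides the case. Table 1 records the result.

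**Table 1.** Network (7) with generic data and small $\eta$, started near a regular local minimum $z^\circ$.

| | Exact gradient | Phantom gradient, $k_0\le k<\infty$ |
|---|---|---|
| $f_{z^\circ}\equiv f^*$, steps $\eta/\sqrt t$ | converges with high probability | converges with high probability |
| $f_{z^\circ}\not\equiv f^*$, steps $\eta/\sqrt t$ | trapped with high probability | leaves $K$ almost surely |
| $f_{z^\circ}\not\equiv f^*$, constant step | $\mathbb E\tau\ge e^{c/\eta}$ | $\mathbb E\tau\le C\eta^{-2}$ |

Finally, we add a standard safeguard against divergence. Given a compact set $\Theta$ of parameters, *restarted SGD* draws $\theta_1$ uniformly from $\Theta$ and runs (4) with $\eta_t=\eta t^{-2/3}$. Whenever $\theta_t\notin\Theta$, it begins again with a fresh draw and $t=1$.

**Theorem 4.** *Consider (7) with generic data. Let $\Theta$ be compact with $z(\Theta)\subset\mathcal Z$, and suppose its interior contains a parameter that represents $f^*$. There is $k_0$ such that, for every finite $k\ge k_0$ and all sufficiently small $\eta$, almost surely there are finitely many restarts and $z_t$ converges to a point with $f_z\equiv f^*$.*

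*In contrast, suppose the interior of $\Theta$ also contains a representative of a non-global local minimum. Then for $k=\infty$ and small $\eta$, the same procedure converges to that minimum with positive probability.*

**Remark 3.** The procedure neither compares loss values nor knows $\sigma$. The drift (5) is what rejects a wrong model.

## 3 Related Work

**Training Implicit Models.** Truncated differentiation is analyzed in [1, 3, 4, 5, 6], and general biased SGD in [7]. These works control the approximation error, or prove descent and stationarity. Global convergence with the exact gradient is known for linear models [10] and for overparameterized ones [11]. The closest dynamical results are those of Dandapanthula and Ramdas [9]. They prove a conservation law for linear equilibrium models, and they study convergence and failure of Neumann truncations for scalar linear and single-index models. Their scalar conservation law survives truncation. Our results come from a law that does not.

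**Symmetry and Effective Step Size.** Conservation of imbalance under gradient flow is well known [12]. Kunin et al. [13] and Ziyin et al. [14] study how finite steps and gradient noise change it. Those changes are of second order in the step size, whereas (5) is of first order and vanishes at the target. The idea that rescaling changes sharpness and the effective step size comes from [15, 16].

**Escaping Critical Points.** SGD avoids unstable points [17], but it is captured by stable minima [18, 19], with exponential exit times in the diffusion approximation [20]. Theorem 3(i) adapts this picture to a non-gradient field, an unbounded set of minimizers, and steps that are not square-summable. Its exit-time bound uses the exponential drift method [26]. Annealing reaches global minima by injecting slowly decaying noise [21]. Auxiliary neurons can remove spurious minima [22], but may only move them to infinity [23]. Theorem 1 shows that phantom SGD cannot rest at a regular spurious minimum even with diverging weights.

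Rejecting a wrong model through surplus moment equations is the idea behind overidentification tests [24]. Lemma 4 is a version of Sontag's generic-sample principle [25]. Restarts on leaving a compact set are standard in stochastic approximation [27].

## 4 Limitation and Future Work

Without restarts, we do not prove that training converges. A run may wander, return to a ball it has left, or approach a non-regular network. If no regular network represents $f^*$, then Corollary 1 says that there is no regular limit at all, so the same mechanism is a drawback for misspecified models.

The exit-time comparison is asymptotic in $\eta$. Its constants can be very large when the bias is small, and no polynomial dependence on the dimension is claimed. The escape proofs use the unbounded support of the label noise.

We do not cover weight decay, momentum, adaptive optimizers, inexact forward solves, or skip connections that break the form (1). We report no experiments, and we do not claim that this mechanism accounts for the benchmark gains in [1]. Measuring (5) during large-scale training would be a natural first test.

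## 5 Conclusion

For equilibrium modules of the form (1), a multi-step truncated backward pass imposes more stationarity conditions than the model has degrees of freedom. For regular tanh networks on generic data, only the target meets all of them, and SGD with steps $\eta/\sqrt t$ cannot converge to any other regular network. In this setting the bias of the phantom gradient excludes spurious limits that the exact gradient admits.

## A Table of Notations

| Symbol | Description |
|---|---|
| $\theta=(\omega,\gamma,r)$ | Trainable parameter, in $\mathbb R^{p+n}$ |
| $z=(\omega,m)$ | Reduced parameter, in $\mathbb R^p$ |
| $g$, $G$ | Sampled phantom gradient at $\theta$ and at $\bar\theta(z)$ |
| $\bar G_k(z)$ | Mean of $G$ |
| $s_j$, $Q_j$ | Squared gain and imbalance |
| $w$ | $1+\lVert\theta\rVert^2$ |
| $\theta^+$ | One update, $\theta-\eta g$ |
| $c$, $C$ | Positive constants that may change between lines, independent of $\eta$ and $t$ |

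## B Proof of Theorems

### B.1 Preparations

**Derivation of (3).** Let $S=\operatorname{diag}(\gamma)$, and define the linear map $T(\omega',\gamma',r')=(\omega',S\gamma',(r_j'/\gamma_j)_j)$. Then $T\bar\theta(z)=\theta$ and $\mathcal F_{T\theta'}(Sh)=S\mathcal F_{\theta'}(h)$, and the output is unchanged. So $J$ is conjugated by $S$, and (2) gives $\langle g,T\dot\theta\rangle=\langle G,\dot\theta\rangle$. This is (3).

**Derivation of (5).** Let $X_j(z)$ be the direction with $\dot\gamma_j=1$, $\dot r_j=-m_j$, and all other components zero. By (3), $\langle\nabla Q_j,g\rangle=\langle X_j,G\rangle$. At $\bar\theta(z)$,

$$\partial_\theta\mathcal F[X_j]=(I-J)e_jh_j^*,\qquad\partial_\theta f[X_j]=-\partial_hf\,e_jh_j^*.$$

Now use $P_k(J)(I-J)=I-B^k$.

**Basic bounds.** For $z$ in a compact set $K\subset\mathcal Z$, the norms $\|m_j\|$ are bounded above and below, and $\|r_j\|^2=\|m_j\|^2/s_j$. Hence

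$$c\,w\le\sum_j(s_j+s_j^{-1})\le Cw,\qquad\|g\|^2\le Cw\|G\|^2,\qquad\|G\|\le C(1+|\xi|).\tag{9}$$

**Lemma 1.** *For each compact $K\subset\mathcal Z$ and each $\varepsilon>0$, there is $q>0$ such that $z\in K$ and $\eta w\ge\varepsilon$ imply $\Pr(z^+\notin K)\ge q$.*

*Proof.* By (9), some $j$ has $\eta s_j\ge c\varepsilon$ or $\eta/s_j\ge c\varepsilon$. By Assumption 1(b) and compactness, $\mathbb E\|\psi_{r_j}\|^2$ and $\mathbb E\psi_{\gamma_j}^2$ are bounded below on $K$. Since $\psi$ is bounded, each of the events $\|\psi_{r_j}\|\ge c$ and $|\psi_{\gamma_j}|\ge c$ has probability at least $c$.

Given $x$, the residual $e=f_z(x)-y$ is Gaussian with bounded mean and variance $\sigma^2$. For fixed $M$, each of the events $e\ge M$ and $e\le-M$ therefore has probability bounded below. We apply (6) with $G=e\psi$.

- Suppose $\eta s_j\ge c\varepsilon$. Require $\|\psi_{r_j}\|\ge c$, $|e|\ge M$ and $e\psi_{\gamma_j}\le0$. The first factor in (6) is at least $1$, and the second has norm at least $c\varepsilon M-C$.
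- Suppose $\eta/s_j\ge c\varepsilon$. Require $|\psi_{\gamma_j}|\ge c$, $|e|\ge M$ and $e\langle\psi_{r_j},m_j\rangle\le0$. The second factor has norm at least $\|m_j\|\ge c$, and the first has absolute value at least $c\varepsilon M-1$.

In both cases $z^+\notin K$ once $M$ is large enough. ∎

Call $\Psi$ a *test function on $K$* if $|\Psi|\le Cw$ everywhere and, whenever $z\in K$,

$$\Psi(\theta^+)\ge\Psi(\theta)+\eta\langle v(\theta),G\rangle-C\eta^2w\|G\|^2\tag{10}$$

for some bounded measurable $v$. Its *drift* is $D(\theta)=\langle v(\theta),\bar G_k(z)\rangle$. We set $D=0$ when $z\notin K$.

**Lemma 2.** *Let $\Psi$ be a test function on a compact set $K\subset\mathcal Z$.*

*(a) Let $\eta_t=\eta/\sqrt t$. Almost surely on the event that $z_t\in K$ for all large $t$,*

$$\limsup_{T\to\infty}\ T^{-1/2}\sum_{t\le T}\eta_tD(\theta_t)\le0.$$

*(b) If $D\ge c>0$ whenever $z\in K$, and the step $\eta\le1$ is constant, then the expected exit time from $K$ is at most $C\eta^{-2}$, from any initial point.*

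*Proof.* (a) On this event, only finitely many steps lead from $K$ to its complement. Lemma 1 and the conditional Borel–Cantelli lemma give $\eta_tw_t\to0$. Sum (10) over $t\le T$. Three terms are $o(\sqrt T)$:

- The boundary term satisfies $|\Psi(\theta_{T+1})|\le Cw_{T+1}=o(\sqrt T)$.
- The strong law gives $\sum_{t\le T}\eta_t(1+|\xi_t|)^2=O(\sqrt T)$. Since $\eta_tw_t\to0$, it follows that $\sum_{t\le T}\eta_t^2w_t\|G_t\|^2=o(\sqrt T)$.
- The martingale $\sum_{t\le T}\eta_t\mathbf 1_{z_t\in K}\langle v(\theta_t),G_t-\bar G_k(z_t)\rangle$ is $o(\sqrt T)$ by Kronecker's lemma, because $\sum_t\eta_t^2/t<\infty$.

What remains is the claim.

(b) Call a step *hot* if $\eta w_t\ge\varepsilon$, where $\varepsilon$ is chosen below. Start from a state with $z\in K$ that is not hot. Let $\mathcal N$ be the number of steps until the run becomes hot or exits, truncated at a finite horizon. By (9) and (10),

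$$\mathbb E\Psi_{\rm end}-\Psi_{\rm start}\ge\eta(c-C\varepsilon)\,\mathbb E\mathcal N.$$

Since $w^+\le2w+2\eta^2\|g\|^2$, bounding the last increment by the sum of all increments gives

$$\mathbb Ew_{\rm end}\le2\varepsilon/\eta+C\eta\varepsilon\,\mathbb E\mathcal N.$$

Using $|\Psi|\le Cw$, we obtain $\eta(c-C\varepsilon)\mathbb E\mathcal N\le C\varepsilon/\eta$. Fix $\varepsilon$ small, independently of $\eta$, and remove the truncation. Then $\mathbb E\mathcal N\le C\eta^{-2}$.

By Lemma 1, the expected number of hot steps before exit is at most $1/q$. The expected number of stretches without hot steps is thus at most $1+1/q$. Each begins at a stopping time and has conditional mean length at most $C\eta^{-2}$. ∎

**Quadratic test functions.** Fix a base point $z^0\in\mathcal Z$ and a vector $\nu\in\mathbb R^{p+n}$. Write $\nu_{r_j}=\nu_j^\parallel m_j^0+\nu_j^\perp$ with $\nu_j^\perp\perp m_j^0$, and define

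$$S_j=\nu_j^\parallel I+\frac{\nu_j^\perp m_j^{0\top}+m_j^0\nu_j^{\perp\top}}{\|m_j^0\|^2},\qquad
\Phi_\nu(\theta)=\langle\nu_\omega,\omega\rangle+\frac12\sum_j\big(\nu_{\gamma_j}\gamma_j^2+r_j^\top S_jr_j\big).$$

The matrix $S_j$ is symmetric and $S_jm_j^0=\nu_{r_j}$. The function $\Phi_\nu$ is linear in $\nu$, and $\Phi_{X_j(z^0)}=Q_j$. Put $\nu(z)=(\nu_\omega,\nu_\gamma,(S_jm_j)_j)$. For $z$ in a compact subset of $\mathcal Z$, Eqs. (3) and (9) give

$$\Phi_\nu(\theta^+)=\Phi_\nu(\theta)-\eta\langle\nu(z),G\rangle+O\big(\|\nu\|\eta^2w\|G\|^2\big).\tag{11}$$

Moreover, $\nu(z)-\nu=O(\|\nu\|\,\|z-z^0\|)$, and this difference has only $r$-components. In particular, both $\Phi_\nu$ and $-\Phi_\nu$ are test functions.

### B.2 Proof of Theorem 1

Apply Lemma 2(a) to $\pm\Phi_\nu$. Do this simultaneously for all $\nu$ in a basis, all $z^0$ in a countable dense subset of $\mathcal Z$, and all $K$ in a compact exhaustion of $\mathcal Z$.

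The drift is a continuous function of $z$ alone. Under either hypothesis of the theorem, its weighted average converges to its value at $z_\infty$. Since $\sum_{t\le T}\eta_t\sim2\eta\sqrt T$, we get $\langle\nu(z_\infty),\bar G_k(z_\infty)\rangle=0$. Letting $z^0\to z_\infty$ gives $\langle\nu,\bar G_k(z_\infty)\rangle=0$ for every basis vector $\nu$. ∎

### B.3 Proof of Theorem 2

We work at unit gains. By the implicit function theorem, $f_z(x)$ and $\psi$ are analytic in $(z,x)\in\mathcal Z\times\mathbb R^d$.

**Lemma 3.** *Let $z$ be regular, and suppose $\langle\psi,\dot\theta\rangle=0$ for all $x\in\mathbb R^d$. If $2\le k<\infty$, then $\dot\theta=0$. If $k=\infty$ and $\dot\gamma=0$, then also $\dot\theta=0$.*

*Proof.* Write $P=P_k$, $\tilde P(s)=(P(s)-P(0))/s$ and $E=\operatorname{diag}(1-h_j^2)$, where $h=h^*$. Note that $P>0$ on $(-1,1)$. Equation (2) reads

$$\langle\psi,\dot\theta\rangle=\dot a^\top h+a^\top P(EW)\big[\dot\gamma\odot h+E(\dot Wh+\dot Ux+\dot b)\big].$$

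*Saturating all units but one.* Subscripts on matrices denote rows. Fix $i$, and choose $v\perp U_i$ with $U_j\cdot v\ne0$ for all $j\ne i$. For $\zeta\in(-1,1)$, define $\bar h_i=\zeta$ and $\bar h_j=\operatorname{sign}(U_j\cdot v)$ for $j\neq i$. Choose $x_0$ with

$$U_i\cdot x_0=\operatorname{artanh}\zeta-W_i\cdot\bar h-b_i.$$

Let $x=x_0+\ell v$ with $\ell\to\infty$. For $j\ne i$, we have $h_j\to\bar h_j$ exponentially fast. Since $|W_{ii}|<1$, the same holds for $h_i\to\zeta$. Thus $E\to u\,e_ie_i^\top$ exponentially fast, where $u=1-\zeta^2$. Substituting gives

$$\begin{aligned}0={}&\sum_j\big(\dot a_j+P(0)a_j\dot\gamma_j\big)\bar h_j+a_iu\,\tilde P(uW_{ii})\sum_jW_{ij}\dot\gamma_j\bar h_j\\&+a_iu\,P(uW_{ii})\big(\dot W_i\cdot\bar h+\dot U_i\cdot(x_0+\ell v)+\dot b_i\big)+o(1).\end{aligned}\tag{12}$$

*Input weights.* The coefficient of $\ell$ must vanish, so $\dot U_i\cdot v=0$. The admissible $v$ are dense in $U_i^\perp$, so $\dot U_i=\kappa U_i$ for a scalar $\kappa$. In the limit, (12) then expresses $\kappa\operatorname{artanh}\zeta$ as a rational function of $\zeta$. Hence $\kappa=0$.

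*Odd part.* Take the part of (12) that is odd in $\zeta$ and divide by $\zeta$:

$$\dot a_i+P(0)a_i\dot\gamma_i+a_iu\big[W_{ii}\dot\gamma_i\tilde P(uW_{ii})+\dot W_{ii}P(uW_{ii})\big]=0,\qquad0<u<1.$$

Letting $u\to0$ gives $\dot a_i+P(0)a_i\dot\gamma_i=0$. Since $a_iW_{ii}\ne0$, it follows that $W_{ii}\dot\gamma_i\tilde P+\dot W_{ii}P\equiv0$.

For $2\le k<\infty$, $P$ and $\tilde P$ are nonzero polynomials of degrees $k-1$ and $k-2$. Therefore $\dot\gamma_i=\dot W_{ii}=\dot a_i=0$. For $k=\infty$ and $\dot\gamma=0$, the same conclusion is immediate. This holds for every $i$.

*Even part.* What remains of (12) is $\sum_{j\ne i}\dot W_{ij}\bar h_j+\dot b_i=0$. By the condition on the rows of $U$, the sets $U_i^\perp\cap U_j^\perp$ with $j\ne i$ are distinct hyperplanes of $U_i^\perp$. For each $j\neq i$, there are thus two admissible $v$ whose sign patterns differ only at $j$. Subtracting the two equations gives $\dot W_{ij}=0$, and then $\dot b_i=0$. ∎

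**Lemma 4.** *Let $\mathcal M$ be a smooth manifold of dimension less than $N$. Let $H:\mathcal M\times\mathbb R^d\to\mathbb R$ be smooth, and analytic in its second argument. For almost every $\mathbf x=(x_1,\dots,x_N)$, every $v\in\mathcal M$ with $H(v,x_i)=0$ for all $i$ satisfies $H(v,\cdot)\equiv0$.*

*Proof.* Suppose $H(v,\cdot)\not\equiv0$ vanishes at every $x_i$. By analyticity, there are multi-indices $\alpha_i$ with $\partial_x^{\alpha_i}H(v,x_i)=0$ and $\nabla_x\partial_x^{\alpha_i}H(v,x_i)\ne0$. For fixed multi-indices, the pairs $(v,\mathbf x)$ with these properties form a submanifold of codimension $N$. Its dimension is less than $Nd$, so its projection to $\mathbb R^{Nd}$ is null. There are countably many choices of multi-indices. ∎

*Proof of Theorem 2.* Put $\Delta_z=f_z-f^*$. Let $\mathcal M$ consist of the pairs $(z,\dot\theta)$ with $z\in\mathcal Z$ and $\|\dot\theta\|=1$. Its dimension is $2p+n-1<N$. For every $k$, apply Lemma 4 to the three functions

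$$\langle\psi,\dot\theta\rangle,\qquad\Delta_z,\qquad\big\|\nabla_x\big(\Delta_z\langle\psi,\dot\theta\rangle\big)\big\|^2,$$

and discard the countably many null sets.

(i) Assumption 1(a) and $m_j\ne0$ follow from regularity. By Lemma 3, neither $\psi_{r_j}$ nor $\psi_{\gamma_j}$ is identically zero. For $k=\infty$, this uses $\psi_{\gamma_j}=\langle\psi_{r_j},m_j\rangle$. By the first application of Lemma 4, each is nonzero at some $x_i$.

(ii) We have $\bar G_k(z)=\mathbb E_{\mathcal P}[\Delta_z\psi]$, which vanishes if $\Delta_z\equiv0$. Conversely, suppose $\bar G_k(z)=0$ and $\Delta_z\not\equiv0$.

We claim that the derivative of $\bar G_k(z)$ with respect to $\mathbf x$ is onto $\mathbb R^{p+n}$. Otherwise, some unit vector $\dot\theta$ makes $\nabla_x(\Delta_z\langle\psi,\dot\theta\rangle)$ vanish at every $x_i$. By the third application of Lemma 4, the function $\Delta_z\langle\psi,\dot\theta\rangle$ is then constant. Its mean is $\langle\bar G_k(z),\dot\theta\rangle=0$, so it vanishes identically. Both factors are analytic and $\Delta_z\not\equiv0$, which contradicts Lemma 3.

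The pairs $(z,\mathbf x)$ at which $\bar G_k$ vanishes and has a surjective $\mathbf x$-derivative form a submanifold of dimension

$$p+Nd-(p+n)<Nd.$$

Its projection to $\mathbb R^{Nd}$ is null. Discarding this projection for each $k$ proves (ii).

(iii) The statement about the noise floor is the second application of Lemma 4. If $\Delta_z\equiv0$, the Hessian is the Gram matrix of $\nabla_zf_z$. It is positive definite by Lemma 3 and the first application of Lemma 4.

If $\nabla\mathcal R(z)=0$ and $\Delta_z\not\equiv0$, the argument in (ii) with $k=\infty$ and $\dot\gamma=0$ shows that $\partial_{\mathbf x}\nabla\mathcal R$ is onto $\mathbb R^p$. Apply the parametric transversality theorem on the open set of pairs $(z,\mathbf x)$ where this derivative is onto. For almost every $\mathbf x$, all such critical points have invertible Hessians. ∎

### B.4 Proof of Proposition 1

Take any regular $z^0$. Since $d\ge4$, there is a unit vector $v$ outside the span of every set of at most three rows of its input matrix. Define

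$$\varphi_0(x)=\tanh(2v\cdot x)-\tfrac32\tanh(v\cdot x).$$

This function changes sign across the hyperplanes $v\cdot x=0$ and $v\cdot x=s_0$, where $\tanh^2s_0=1/3$ and $s_0>0$.

The restriction of $f_{z^0}$ to either hyperplane is a regular network in $d-1\ge3$ variables. Suppose $\langle\nabla_zf_{z^0},\dot z\rangle$ vanishes on both hyperplanes. Lemma 3 gives $\dot W=0$, $\dot a=0$, $\dot U|_{v^\perp}=0$, $\dot b=0$ and $\dot b+s_0\dot Uv=0$. Hence $\dot z=0$.

We can therefore choose $p$ points on the two hyperplanes at which the vectors $\nabla_zf_{z^0}$ are linearly independent. Through each point, take a short segment in direction $v$ with $\varphi_0$ of opposite signs at its ends. Make the segments so short that independence persists for any choice of one point on each.

The function $\varphi_0$ is a width-$n$ network with $W=0$, so regular networks approximate it locally uniformly. Choose a regular network $\varphi$ close to $\varphi_0$ and a large constant $\kappa$, and set $f^*=\kappa\varphi$. This target is regular and differs from $f_{z^0}$. Moreover, $\varphi-f_{z^0}/\kappa$ has a zero on each segment.

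Use these $p$ zeros, with repetitions, as the $N$ inputs. Then $z^0$ fits $f^*$ on the inputs and has a positive definite Hessian. By the implicit function theorem, all nearby inputs admit a regular local minimum $z^\circ$ close to $z^0$, still with $f_{z^\circ}\not\equiv f^*$. Almost all of these inputs are generic. For them, Theorem 2(iii) gives $\mathcal R(z^\circ)>\sigma^2/2=\mathcal R(z^*)$. ∎

### B.5 Proof of Theorem 3

Let $\rho$ be the radius of $K$ and $\mathsf H=\nabla^2\mathcal R(z^\circ)$. In the first three steps, constants do not depend on $k$ or $\rho$, and $o(1)$ refers to $k\to\infty$.

**Expansion of the mean field.** We have $P_k(J)-P_\infty(J)=-B^k(I-J)^{-1}$, with $\|B\|$ uniformly below $1$. Hence $\bar G_k\to\bar G_\infty$ in $C^2$ on compact subsets of $\mathcal Z$.

The $(\omega,r)$-part of $\bar G_\infty$ is $\nabla\mathcal R$. For small $\rho$ and large $k$, the $(\omega,r)$-part of $\bar G_k$ therefore has exactly one zero $\hat z$ in $K$, and $\hat z=z^\circ+o(1)$. We may assume $\|\hat z-z^\circ\|\le\rho/2$.

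Let $L(\dot\omega,\dot\gamma,\dot r)=(\dot\omega,(\dot r_j+\dot\gamma_jm_j^\circ)_j)$ be the derivative of $\theta\mapsto z$ at $\bar\theta(z^\circ)$. With $\delta=z-\hat z$,

$$\bar G_k(z)=(0,A,0)+H_k\delta+O(\|\delta\|^2),\qquad A=o(1),\qquad H_k=L^\top\mathsf H+o(1).\tag{13}$$

Case (i) of the theorem is $A=0$, and case (ii) is $A\ne0$.

**Corrected imbalances.** The matrix $L^\top\mathsf H$ has full column rank, and $LX_j(z^\circ)=0$. Let $\nu^{(j)}$ be the orthogonal projection of $X_j(\hat z)$ onto $\ker H_k^\top$. Then $\nu^{(j)}=X_j(\hat z)+o(1)$.

Define $\tilde Q_j=\Phi_{\nu^{(j)}}$ with base point $\hat z$. The polynomial $\tilde Q_j-Q_j$ has degree at most two and coefficients $o(1)$. By (11), the mean first-order change of $\tilde Q$ is $-\eta\Gamma(z)$, where $\Gamma_j(z)=\langle\nu^{(j)}(z),\bar G_k(z)\rangle$. The choice of $\nu^{(j)}$ cancels the linear term in (13), so for large $k$,

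$$\|\Gamma(z)-A\|\le\tfrac14\|A\|+C_0\|\delta\|^2.\tag{14}$$

So far, only the invertibility of $\mathsf H$ has been used.

**Distance to the orbit.** Let $\mathcal O=\{\theta:z(\theta)=\hat z\}$ and $V=\frac12\operatorname{dist}(\theta,\mathcal O)^2$. Let $\pi=(\hat\omega,\gamma',r')$ be a measurably chosen nearest point of $\mathcal O$. For $z\in K$, Eq. (3) gives $\langle g,\theta-\pi\rangle=\langle G,u\rangle$, where

$$u_\omega=\omega-\hat\omega,\qquad u_{\gamma_j}=1-\gamma_j'/\gamma_j,\qquad u_{r_j}=\gamma_j(r_j-r_j').$$

We bound $u$ uniformly in the imbalance. Flipping the sign of $(\gamma_j',r_j')$ preserves $\mathcal O$, so minimality gives

$$0\le\gamma_j\gamma_j'+\langle r_j,r_j'\rangle=\gamma_j\gamma_j'+\frac{\langle m_j,\hat m_j\rangle}{\gamma_j\gamma_j'}.$$

For small $\rho$, we have $\langle m_j,\hat m_j\rangle>0$. Thus $\gamma_j=(1+\vartheta_j)\gamma_j'$ with $1+\vartheta_j>0$.

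First-order optimality along $\mathcal O$ reads $\gamma_j'(\gamma_j-\gamma_j')=\langle r_j',r_j-r_j'\rangle$. It implies $\vartheta_j\langle\hat m_j,u_{r_j}\rangle\ge0$. Since $m_j-\hat m_j=\vartheta_j\hat m_j+u_{r_j}$, we obtain

$$\|m_j-\hat m_j\|^2\ge\vartheta_j^2\|\hat m_j\|^2+\|u_{r_j}\|^2.$$

Together with $u_{\gamma_j}=\vartheta_j/(1+\vartheta_j)$, this yields $\|u\|\le C\|\delta\|$ and $\|Lu-\delta\|\le C\rho\|\delta\|$.

Now use $V^+\le\frac12\|\theta^+-\pi\|^2$, the expansion (13), and $\mathsf H\succ0$. There is $\mu>0$ such that, for small $\rho$, large $k$ and $z\in K$,

$$V^+\le V-\eta\langle G,u\rangle+\tfrac12\eta^2\|g\|^2,\qquad\langle\bar G_k(z),u\rangle\ge\mu\|\delta\|^2-C\|A\|\|\delta\|.\tag{15}$$

We also have

$$V\le Cw\|\delta\|^2\ \text{ for }z\in K,\qquad V\le Cw\ \text{ and }\ \|\delta\|^2\le CwV\ \text{ for all }\theta.\tag{16}$$

The first bound follows from (9) and the bound on $u$. The second compares $\theta$ with a fixed point of $\mathcal O$, and it implies $\|\pi\|^2\le Cw$. The third then follows from $m_j-\hat m_j=(\gamma_j-\gamma_j')r_j+\gamma_j'(r_j-r_j')$.

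Set $C_1=2C_0/\mu$.

**Proof of (ii).** Let $A\ne0$, and define

$$\Psi=-\frac{\langle A,\tilde Q\rangle}{\|A\|}-C_1V.$$

By (11), (15) and (16), this is a test function on $K$. By (14) and (15), its drift satisfies

$$D\ge\tfrac34\|A\|+C_0\|\delta\|^2-C\|A\|\|\delta\|\ge\tfrac34\|A\|-C\|A\|^2\ge\tfrac12\|A\|$$

for large $k$, since $A=o(1)$. Both claims now follow from Lemma 2.

**Proof of (i) with decaying steps.** Let $A=0$ and $Y=\sqrt{1+\|\tilde Q\|^2}+C_1V$.

*Comparing $Y$ with $w$.* Clearly $Y\le Cw$. Conversely, $\gamma_j^2+\|r_j\|^2=2(Q_j^2+\|m_j\|^2)^{1/2}$, so (16) gives

$$w\le C\big(1+\|\tilde Q\|+V+\sqrt{wV}\big)+o(1)\,w.$$

Hence, for large $k$ and all $\theta$,

$$c\,w\le Y\le Cw.\tag{17}$$

*Growth of the weights.* The function $Q\mapsto\sqrt{1+\|Q\|^2}$ is $1$-Lipschitz and has Hessian at most $I$. We use the Hessian bound for the first-order term in (11), and the Lipschitz bound for its remainder. Together with (14), (15) and (17), this gives, for $t<\tau$,

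$$\mathbb E_tY_{t+1}\le Y_t+(C_0-C_1\mu)\eta_t\|\delta_t\|^2+C\eta_t^2w_t\le(1+C\eta^2/t)\,Y_t.$$

Put $\ell_t=\max(1,\eta^4t)$. For small $\eta$,

$$\prod_{i<t}(1+C\eta^2/i)\le e^{C\eta^2(1+\log t)}\le2\ell_t^{1/16}.$$

Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-\alpha/2$,

$$w_t\le M\ell_t^{1/16}\quad\text{for all }t\le\tau,\qquad\text{where }M=Cw_0/\alpha.\tag{18}$$

*Decay of the distance.* Let $\tau'$ be the minimum of $\tau$ and the first time at which the bound in (18) fails. For $t<\tau'$, Eq. (15) gives $0\le V_{t+1}\le V_t+I_t$, where $I_t=-\eta_t\langle g_t,\theta_t-\pi_t\rangle+\frac12\eta_t^2\|g_t\|^2$. By (9), (15) and (16),

$$\mathbb E_tI_t\le-c\eta_tV_t/w_t+C\eta_t^2w_t,\qquad\mathbb E_tI_t^2\le C\big(\eta_t^2w_tV_t+\eta_t^4w_t^2\big).$$

Squaring and applying Young's inequality gives

$$\mathbb E_tV_{t+1}^2\le(1-c\eta_t/w_t)V_t^2+C\eta_t^3w_t^3.$$

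If $\ell_{t+1}>\ell_t$, then $t\ge\eta^{-4}/2$. In that range, $c\eta_t/w_t\ge c\eta t^{-9/16}/M\ge1/(4t)$ for small $\eta$, while $(\ell_{t+1}/\ell_t)^{1/4}\le1+1/(4t)$. Consequently, for all $t<\tau'$,

$$\mathbb E_t\big[\ell_{t+1}^{1/4}V_{t+1}^2\big]\le\ell_t^{1/4}V_t^2+CM^3\eta^3t^{-17/16}.$$

The errors are summable. For any $\varepsilon>0$, the maximal inequality gives

$$\Pr\Big(\sup_{t\le\tau'}\ell_t^{1/4}V_t^2>\varepsilon^2\Big)\le\frac{V_1^2+CM^3\eta^3}{\varepsilon^2}.\tag{19}$$

Suppose (18) holds and the event in (19) does not. Then $\tau'=\tau$, and (16) gives $\|\delta_t\|^2\le CM\varepsilon\,\ell_t^{-1/16}$ for all $t\le\tau$. Choose $\varepsilon$ so that $CM\varepsilon\le\rho^2/16$. This forces $\tau=\infty$ and $\delta_t\to0$.

Finally, $V_1\le Cw_0\rho_0^2$. So the right side of (19) is at most $\alpha/2$ for small $\rho_0$ and $\eta_0$.

**Proof of (i) with a constant step and $k=\infty$.** Now $\hat z=z^\circ$ and $\tilde Q=Q$. The first-order change of $Q_j$ vanishes for every sample, so

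$$Q_j^+-Q_j=\tfrac12\eta^2\big(G_{\gamma_j}^2/s_j-s_j\|G_{r_j}\|^2\big).$$

On $K$, both $\mathbb EG_{\gamma_j}^2$ and $\mathbb E\|G_{r_j}\|^2$ lie in $[c,C]$. Since $2Q_j=s_j-\|m_j\|^2/s_j$, there is $q_0\ge w_0$ such that $\pm Q_j\ge q_0$ implies $\pm\mathbb E(Q_j^+-Q_j)\le-\eta^2$.

Work on the compact set $\mathcal K=\{\theta:z\in K,\ |Q_j|\le q_0+1\text{ for all }j\}$. There, $|Q_j^+-Q_j|/\eta\le C\eta(1+\xi^2)$. For small $\eta$, the quantity $\mathbb Ee^{\pm(Q_j^+-Q_j)/\eta}$ is thus at most $1-\eta+C\eta^2\le1$ if $\pm Q_j\ge q_0$, and at most $2$ otherwise.

Next, $\langle G-\bar G_\infty,u\rangle$ is sub-Gaussian with parameter $C\|\delta\|$. By (15), (16) and the Cauchy–Schwarz inequality, a small fixed $\kappa>0$ satisfies

$$\mathbb Ee^{\kappa(V^+-V)/\eta}\le e^{-\kappa\mu\|\delta\|^2+C\kappa^2\|\delta\|^2+C\eta}\le e^{-cV+C\eta}.$$

So $e^{\kappa V/\eta}$ can increase in mean only when $V\le C\eta$, where it is bounded. Altogether, the function

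$$\mathcal E=e^{\kappa V/\eta}+\sum_{j,\pm}e^{(\pm Q_j-q_0)/\eta}$$

satisfies $\mathbb E\mathcal E^+\le\mathcal E+C$ on $\mathcal K$.

Outside $\mathcal K$, either some $|Q_j|>q_0+1$, or $Q$ is bounded and $\|\delta\|>\rho$. In the second case, (16) and (17) give $\rho^2\le C(1+V)V$, so $V\ge c$. Hence $\mathcal E\ge e^{3c_0/\eta}$ outside $\mathcal K$, for some $c_0>0$.

For small $\rho_0$, we have $\mathcal E_1\le Ce^{c_0/\eta}$. Optional stopping at the exit from $\mathcal K$ gives $\Pr(\tau\le e^{2c_0/\eta})\le Ce^{-c_0/\eta}$. Thus $\mathbb E\tau\ge e^{c_0/\eta}$ for small $\eta$. ∎

### B.6 Proof of Theorem 4

Write $\bar g(\theta)=\mathbb Eg$. On $\Theta$, all $s_j$ are bounded above and below.

**A Lyapunov function without spurious stationary points.** By Theorem 2(iii), $\mathcal R$ has finitely many critical points $z_i^\circ$ in $z(\Theta)$, all with invertible Hessians $\mathsf H_i$. For each, construct $\hat z_i$, $A_i$ and $\tilde Q^{(i)}$ as in (13) and (14).

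Let $\mathcal S=\{\hat z_i:A_i=0\}$. This finite set contains the given representative of the target. By Theorem 2(ii), every point of $\mathcal S$ represents $f^*$.

Choose smooth cutoffs $\chi_i$ with disjoint supports in $\mathcal Z$, equal to $1$ on the ball of radius $\rho$ about $z_i^\circ$. Define

$$\Lambda(\theta)=\mathcal R(z)+\sum_i\chi_i(z)\left[-\langle\nabla\mathcal R(\hat z_i),z-\hat z_i\rangle+\kappa\frac{\langle A_i,\tilde Q^{(i)}(\theta)\rangle}{\|A_i\|}\right],$$

omitting the last term when $A_i=0$. We take $\rho$ small, then $\kappa$ small, and then $k$ large.

Inside the $i$-th ball, put $\delta=z-\hat z_i$. The terms of $\Lambda$ that depend only on $z$ have gradient $\nabla\mathcal R(z)-\nabla\mathcal R(\hat z_i)$. This equals $\mathsf H_i\delta$ up to an error $(O(\rho)+o(1))\|\delta\|$. By (3) and (13), their contribution to $\langle\nabla\Lambda,\bar g\rangle$ is a uniformly positive definite quadratic form in $L^\top\mathsf H_i\delta$, up to errors $C\|A_i\|\|\delta\|+(O(\rho)+o(1))\|\delta\|^2$. Adding the contribution from (14),

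$$\langle\nabla\Lambda,\bar g\rangle\ge c\|\delta\|^2-C\|A_i\|\|\delta\|+\kappa\big(\tfrac34\|A_i\|-C_0\|\delta\|^2\big)\ge\tfrac c4\|\delta\|^2+\tfrac\kappa2\|A_i\|.$$

Outside the balls,

$$\langle\nabla\Lambda,\bar g\rangle\ge\|\nabla_\theta\mathcal R\|^2-O(\kappa)-o(1)>0.$$

Thus $\langle\nabla\Lambda,\bar g\rangle$ is continuous and nonnegative on $\Theta$, and it vanishes only where $z\in\mathcal S$.

**A run that never restarts converges to the target.** Extend $\Lambda$ from a neighborhood of $\Theta$ to a smooth, compactly supported function. While $\theta_t\in\Theta$,

$$\mathbb E_t\Lambda_{t+1}\le\Lambda_t-\eta_t\langle\nabla\Lambda,\bar g\rangle(\theta_t)+C\eta_t^2.$$

Let $d_t=\operatorname{dist}(z_t,\mathcal S)$. Since $\sum_t\eta_t^2<\infty$, two facts hold almost surely on a run that never leaves $\Theta$. First, $\sum_t\eta_t\mathbf 1\{d_t\ge\varepsilon\}<\infty$ for every $\varepsilon>0$. Second, the series $\sum_t\eta_t(g_t-\bar g(\theta_t))$ converges.

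The mean field is bounded and $\sum_t\eta_t=\infty$. By the second fact, every sufficiently late time with $d_t\ge2\varepsilon$ is followed by steps of total size at least $c\varepsilon$ during which $d\ge\varepsilon$. By the first fact, this happens only finitely often. So $d_t\to0$. The increments tend to zero and $\mathcal S$ is finite, so $z_t$ converges to a point of $\mathcal S$.

**Each run has a positive chance of never restarting.** Let $\theta^*$ in the interior of $\Theta$ represent $f^*$. Use $V$ and $\tilde Q$ from Appendix B.5 at this minimum, where $A=0$, and put

$$Y=\|\tilde Q-\tilde Q(\theta^*)\|^2+C_1V.$$

By (11), (14) and (15), $\mathbb E_tY_{t+1}\le Y_t+C\eta_t^2$ in a neighborhood of $\theta^*$.

Parameterize $\mathcal O$ near $\theta^*$ by $\gamma$. The Jacobian of $Q$ is then diagonal, with nonzero entries $\gamma_j+\|\hat m_j\|^2/\gamma_j^3$. For large $k$, the Jacobian of $\tilde Q$ is therefore invertible too. So $\theta^*$ is an isolated zero of $Y$, and for a small $\varepsilon$ we have $Y\ge y_0>0$ on the shell $\varepsilon\le\|\theta-\theta^*\|\le2\varepsilon$.

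To leave the $\varepsilon$-ball, a run must either land in this shell or make a step longer than $\varepsilon$. By the maximal inequality and Chebyshev's inequality, the probability of ever leaving is at most

$$\frac{Y_1+C\eta^2}{y_0}+\frac{C\eta^2}{\varepsilon^2}.$$

This is below $1/2$ when $\eta$ is small and $\theta_1$ is close to $\theta^*$. Such a $\theta_1$ is drawn with positive probability. Runs are independent, so almost surely there are finitely many restarts, and the last run converges to the target.

**The exact gradient.** For $k=\infty$, the preceding step applies at an interior representative of any local minimum, with $\tilde Q=Q$. On the event that the run stays in the $\varepsilon$-ball, the convergence argument above applies with $V$ in place of $\Lambda$, by (15). So $z_t$ converges to that local minimum with positive probability. ∎
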